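# Adaptive synchronization with prescribed performance on digraphs: cycle balance and finite escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive prescribed performance control, the update law is multiplied by the slope of the error transformation, which is unbounded at the funnel boundary. This paper asks which networks tolerate such an estimator. The agents are scalar and of first order, follow a leader over a fixed weighted digraph, and use logarithmic transformations. When each agent estimates a bias, performance holds for all gains, funnels and bounded uncertainties if and only if every directed cycle has the same weight product as its reverse. On every other digraph there are adaptation gains for which, whatever the leakage, suitable funnel widths, constant disturbances and initial states drive an error to the boundary in finite time. The two-parameter controller of Hashim, El-Ferik and Lewis fails on the same digraphs, including cases that satisfy their gain conditions. For the bias estimator we also give a safe gain range on every leader-rooted digraph. It is asymptotically sharp on lightly damped directed rings.

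**Index Terms:** Prescribed performance, distributed adaptive control, directed graphs, finite escape, billiards.

## I. Introduction

Prescribed performance control [1] confines a tracking error to a funnel by feeding back a transformed error that diverges at the boundary. In adaptive designs, the slope of the transformation also enters the update law. For a single plant, this factor cancels a cross term in the Lyapunov derivative.

On a digraph, the update law that gives exact cancellation is in general not distributed [2]. Das and Lewis [3], working without funnels, kept its local part and dominated the rest by leakage. Hashim, El-Ferik and Lewis [4] combined that design with prescribed performance, and [5] gives a neural version. Both papers assert boundedness on strongly connected digraphs with no restriction on the adaptation gains. However, the term that leakage must dominate now contains the unbounded slope. Other network results use no estimator, for example approximation-free control on digraphs [6] and funnel coupling on undirected graphs [7].

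This leaves a natural question: *on which networks does the barrier still hold once the estimator is attached?* We answer it for scalar first-order agents with logarithmic barriers.

1. With a bias estimator, performance holds for all gains and all admissible data exactly when the digraph is *cycle-balanced*, that is, satisfies Kolmogorov's cycle criterion (Theorems 1 and 3). A strongly connected graph with unit weights must therefore be undirected.
2. On every other digraph, both the bias law and the full law of [4] have finite escape for suitable gains, funnel widths, constant parameters and initial states (Theorem 3).
3. For the bias law, an explicit gain condition gives performance on every leader-rooted digraph (Theorem 2). On directed rings with common damping ratio $\zeta\to0$, it locates the critical coupling up to a factor $1+O(\zeta^2)$ (Corollary 1).

To our knowledge, neither this classification nor this mechanism of escape has been described before. At large amplitude the estimator turns the funnel boundary into a reflecting wall, and reflections around an unbalanced cycle can increase the speed geometrically. Billiard limits of steep potentials [8] and restitution laws arising from damped penalties [9] are well known, and accelerating periodic orbits are discussed for pseudo-Euclidean billiards in [10]. Here each reflection is a step of successive over-relaxation, and our escape threshold on rings coincides with the Chazan–Miranker bound for chaotic relaxation [11].

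Section II collects graph facts and Section III formulates the problem. Sections IV and V prove boundedness and escape, respectively. Section VI gives examples and Section VII concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\operatorname{spr}$ the spectral radius, and $\mathbf 1$ the vector of ones. Vector inequalities are componentwise. The constant $C$ may change from line to line.

## II. Basic Graph Theory

There are $N$ agents. Agent $i$ hears agent $j$ with weight $a_{ij}\ge0$, where $a_{ii}=0$, and hears the leader with weight $b_i\ge0$. With $L$ the Laplacian and $B=\operatorname{diag}\{b_i\}$, put
$$M=L+B,\qquad m_i=M_{ii},\qquad J=[a_{ij}/m_i].$$
Throughout, every agent is reachable from the leader. Then $M$ and its principal submatrices are nonsingular M-matrices, and $\operatorname{spr}J<1$ [12].

**Definition 1.** The digraph is *cycle-balanced* if, for all distinct $i_1,\dots,i_n$ with $n\ge3$,
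$$a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ni_1}=a_{i_2i_1}a_{i_3i_2}\cdots a_{i_1i_n}.\tag{1}$$

By Kolmogorov's criterion [13], this holds exactly when each strongly connected component carries weights $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$.

**Lemma 1.** If the digraph is not cycle-balanced, there are $n\ge3$ agents, labeled $1,\dots,n$ modulo $n$, with no links between nonconsecutive ones, such that $\alpha_i=J_{i,i-1}$ and $\beta_i=J_{i,i+1}$ satisfy
$$\alpha_i>0,\qquad \alpha_i+\beta_i\le1,\qquad \prod_i\beta_i<\prod_i\alpha_i.\tag{2}$$

**Proof.** Take a shortest cycle violating (1), oriented so that $\prod a_{i,i-1}$ is the larger product. Suppose $a_{ij}>0$ for a nonconsecutive pair. This pair splits the cycle into two shorter cycles, both satisfying (1). One of them has a positive forward product containing $a_{ij}$, so $a_{ji}>0$ as well. Multiplying the two identities and cancelling $a_{ij}a_{ji}$ gives (1) for the original cycle, a contradiction. ∎

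## III. Problem Formulation

The agents and their synchronization errors are
$$\dot x_i=u_i+f_i(x_i,t),\qquad e=M(x-x_0\mathbf 1).$$
The objective is $|e_i(t)|<\rho_i(t)$. Define
$$z_i=e_i/\rho_i,\qquad \epsilon_i=\Psi(z_i),\qquad r_i=\Psi'(z_i)/\rho_i.$$
The controller is
$$u_i=-c_i\psi(z_i)-\varphi(x_i)^\top\hat\theta_i,\qquad
\dot{\hat\theta}_i=\gamma_ir_i\psi(z_i)\varphi(x_i)-k_i\hat\theta_i,\tag{3}$$
with $c_i,\gamma_i>0$ and $k_i\ge0$. We call (3) the *bias law* if $\varphi\equiv1$, and the *full law* if $\varphi(x)=(1,|x|)^\top$. The following assumption is in force throughout.

**Assumption 1.**

1. Each $f_i$ is continuous, locally Lipschitz in $x_i$, and bounded on bounded $x_i$-sets uniformly in $t$.
2. The functions $x_0$ and $\rho_i$ are $C^1$ and bounded, with bounded derivatives, and $\inf\rho_i>0$.
3. On $(-1,1)$, the functions $\Psi'$ and $\psi$ are locally Lipschitz, $\Psi(0)=0$, $\psi-\Psi$ is bounded, and $0<c_0\le(1-|z|)\Psi'(z)\le C_0$.

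It follows that $r_i$ is bounded when $\epsilon_i$ is bounded, and
$$r_i\ge C^{-1}e^{|\epsilon_i|/C_0}.\tag{4}$$

**Remark 1.** The standard choice is $\psi=\Psi=\operatorname{artanh}$. After normalizing the funnel, the smoothed design of [4] has
$$\Psi'(z)=\tfrac12\big[(\delta+|z|)^{-1}+(1-|z|)^{-1}\big].$$
Its transformed error is proportional to $\operatorname{erf}(az)\ln\frac{\delta+|z|}{1-|z|}$ with $a>0$. This is a constant multiple of an admissible $\psi$, and the constant is absorbed in $c_i$ and $\gamma_i$. Thus the full law includes the controller of [4] with $A_{mi}=0$ and $B_{mi}=1$. The scalar update in [4] prints $x_i$ for $\|x_i\|_\infty$. We follow its vector update, which has the regressor that its Lyapunov argument requires.

**Definition 2.** The closed loop is *globally ultimately bounded* (GUB) if every solution starting inside the funnels exists there for all $t\ge0$, and $\limsup_{t\to\infty}\|(\epsilon,\hat\theta)\|$ has a finite bound independent of the solution.

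**Definition 3.** The gains $(c_i,\gamma_i)$ are *escaping* if the following holds for all $k_i\ge0$ and all admissible funnel profiles $\bar\rho_i$. There are positive multiples $\rho_i$ of $\bar\rho_i$, constants $\theta_i$, and a state $x(0)$ inside the funnels such that, with
$$x_0\equiv0,\qquad f_i=\varphi(x_i)^\top\theta_i,\qquad\hat\theta(0)=0,$$
the solution has a finite maximal time $T$. Moreover, $u$ and $\hat\theta$ are unbounded, and some $z_i$ has upper limit $1$ and lower limit $-1$ as $t\uparrow T$.

The *damping ratio* of agent $i$ is
$$\zeta_i=\frac{c_i}{2}\sqrt{\frac{m_i}{\gamma_i}}.$$

## IV. Boundedness Under the Bias Law

Let $w_i=c_i\epsilon_i+\hat\theta_i$ and $v=-Mw$. Inside the funnels, $x$ is bounded independently of the solution. Hence
$$\dot\epsilon_i=r_i(v_i+d_i),\qquad
\dot{\hat\theta}_i=r_i(\gamma_i\epsilon_i+d_i')-k_i\hat\theta_i,\tag{5}$$
where $d_i,d_i'$ are bounded independently of the solution. A solution continues as long as $(\epsilon,\hat\theta)$ stays bounded.

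**Theorem 1.** On a cycle-balanced digraph, the bias law is GUB for all $c_i,\gamma_i>0$ and $k_i\ge0$.

**Proof.** First suppose the digraph is strongly connected. With $\Pi=\operatorname{diag}\{\pi_i\}$, the matrix $\Pi M$ is symmetric positive definite. From (5),
$$\dot w_i=r_i(c_iv_i+\gamma_i\epsilon_i+O(1))-k_i\hat\theta_i,
\qquad\|\hat\theta\|\le C(\|v\|+\|\epsilon\|).$$
Consider
$$E=\tfrac12\sum_i\pi_i\gamma_i\epsilon_i^2+\tfrac12w^\top\Pi Mw.$$
The terms $\pi_i\gamma_ir_i\epsilon_iv_i$ cancel in $\dot E$. Young's inequality then gives, for some $C_1$,
$$\dot E\le\sum_i\pi_ir_i\big(-\tfrac34c_iv_i^2+C_1|\epsilon_i|+C_1\big)+C_1(\|v\|^2+\|\epsilon\|^2).\tag{6}$$

To remove the positive terms, let $q=M^{-1}\mathbf 1>0$ and
$$W=\sum_i\pi_i\chi_iv_i,\qquad
\chi_i=q_i\big(\delta\operatorname{sat}_K(\epsilon_i)-\Lambda z_i\big),$$
where $\operatorname{sat}_K$ truncates to $[-K,K]$. By the symmetry of $\Pi M$, almost everywhere
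$$\dot W=\sum_i\pi_i\dot\chi_iv_i-\sum_i\pi_i(M\chi)_i\dot w_i,\tag{7}$$
with $\dot\chi_i=q_i(\delta r_i1_{\{|\epsilon_i|<K\}}-\Lambda/\rho_i)(v_i+d_i)$.

Choose $\delta>0$ with $8\delta q_i\le c_i$, and $\Lambda$ with $\Lambda\pi_iq_i/\rho_i\ge C_1+2$ for all $i$ and $t$. The first sum in (7) is then at most
$$\sum_i\pi_ir_i(\tfrac14c_iv_i^2+C)-(C_1+2)\|v\|^2+C\|v\|.$$
If $|\epsilon_i|\ge K$, the sign pattern of $M$ and $Mq=\mathbf 1$ give
$$\operatorname{sign}(\epsilon_i)(M\chi)_i\ge\delta K-C\Lambda,$$
with $C$ independent of $K$. Choose $K$ so that the right side exceeds $(C_1+2)/\gamma_i$ for all $i$. Now $\chi$ is bounded, and so is $r_i$ when $|\epsilon_i|<K$. Hence the second term of (7) is at most
$$\sum_i\pi_ir_i\big(\tfrac14c_iv_i^2-(C_1+2)|\epsilon_i|+C\big)+C(1+\|v\|+\|\epsilon\|).$$
Adding these bounds to (6) and using (4),
$$\begin{aligned}\dot E+\dot W&\le\sum_i\pi_ir_i(C-2|\epsilon_i|)-2\|v\|^2+C_1\|\epsilon\|^2+C(1+\|v\|+\|\epsilon\|)\\&\le C-\|v\|^2-\|\epsilon\|^2.\end{aligned}$$
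Since $E$ is a positive definite quadratic form in $(v,\epsilon)$ and $|W|\le C\|v\|$, the loop is GUB.

In general, treat the strongly connected components in order, starting upstream. Each obeys (5) with its own principal submatrix of $M$, once the upstream $w_j$ are included in $d$. Induction gives boundedness, and hence global existence. Repeating the induction with the upstream ultimate bounds gives an ultimate bound independent of the solution. ∎

For arbitrary digraphs we use the fact that $r_i$ acts in (5) mainly as a change of clock for agent $i$. Peak-to-peak gains do not depend on the clock. Let $g(\zeta)$ be the $L^1$ norm of the impulse response of
$$\frac{2\zeta s+1}{s^2+2\zeta s+1}.\tag{8}$$

**Theorem 2.** The bias law is GUB for all $k_i\ge0$ if
$$\operatorname{spr}\big(J\operatorname{diag}\{g(\zeta_i)\}\big)<1.\tag{9}$$
In particular, it is GUB if $4\gamma_i<c_i^2m_i\big(1-(\operatorname{spr}J)^2\big)$ for all $i$.

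**Proof.** Put $X_i=(\epsilon_i,\hat\theta_i)^\top$ and $y=Jw$. Then (5) reads
$$\dot X_i=r_i(A_iX_i+B_iy_i+O(1))+k_i\big((\epsilon_i,0)^\top-X_i\big),$$
$$A_i=\begin{pmatrix}-m_ic_i&-m_i\\\gamma_i&0\end{pmatrix},\qquad B_i=\begin{pmatrix}m_i\\0\end{pmatrix}.$$
The matrix $A_i$ is Hurwitz and $(A_i,B_i)$ is controllable. After a scaling of time, the transfer function from $y_i$ to $w_i=(c_i,1)X_i$ is (8) with $\zeta=\zeta_i$. For small $a>0$, put
$$g_i=\int_0^\infty e^{a\tau}\,|(c_i,1)e^{A_i\tau}B_i|\,d\tau.$$
By (9), we can fix $a$ and $q>0$ with $J\operatorname{diag}\{g_i\}q\le q$.

Let $\|\cdot\|_i$ be the norm whose unit ball is the reachable set
$$\Big\{\int_0^\infty e^{(A_i+aI)\tau}B_i\,y(\tau)\,d\tau:\ |y|\le1\Big\}.$$
Then $|w_i|\le g_i\|X_i\|_i$. The ball is invariant under $X'=(A_i+aI)X+B_iy$ for $|y|\le1$. So whenever $|y|\le\|X\|_i$, the directional derivative of the norm at $X$ along $A_iX+B_iy$ is at most $-a\|X\|_i$.

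Let $V=\max_i\|X_i\|_i/q_i$. At a maximizing index, $|y_i|\le q_iV=\|X_i\|_i$. Directional derivatives of a norm are sublinear, and $|\epsilon_i|\le Cr_i$ by (4). Therefore, almost everywhere,
$$\tfrac{d}{dt}\|X_i\|_i\le r_i(-a\|X_i\|_i+C)$$
at such an index. Since $r_i$ is bounded below, $V$ decays exponentially while it is above a fixed level. This proves GUB.

For $\zeta>1$, let $b=\zeta+\sqrt{\zeta^2-1}$. The impulse response of (8) is
$$\frac{b^2e^{-b\tau}-b^{-2}e^{-\tau/b}}{b-b^{-1}}.$$
Thus $g(\zeta)\le\zeta/\sqrt{\zeta^2-1}$, which gives the last assertion. ∎

## V. Finite Escape

### A. The impact system

For $0<\zeta<1$, define
$$\eta(\zeta)=\exp\big(-\pi\zeta/\sqrt{1-\zeta^2}\big).$$
The *impact system* has state $(x,\xi)$, errors $e=Mx$, and constant widths $\rho_i^*$. Between impacts,
$$\dot x_i=\varphi(x_i)^\top\xi_i,\qquad\dot\xi_i=0.\tag{10}$$
When $|e_i|$ reaches $\rho_i^*$, only $\xi_i$ jumps:
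$$\xi_i^+=\xi_i^--\frac{(1+\eta_i)\dot e_i^-}{m_i\|\varphi(x_i)\|^2}\varphi(x_i),
\qquad\eta_i=\eta\Big(\frac{\zeta_i}{\|\varphi(x_i)\|}\Big).\tag{11}$$
Equivalently, the jump is parallel to $\varphi(x_i)$ and $\dot e_i^+=-\eta_i\dot e_i^-$. Given $c_i$ and $|x_i|$, every $\eta_i\in(0,1)$ is obtained from some $\gamma_i$.

**Definition 4.** Let $\mu\ge1$, and parametrize time by a *phase* $\vartheta$ with $dt=\mu^{-\vartheta}d\vartheta$. A *$\mu$-orbit* is a solution of (10)–(11) with
$$x(\vartheta+1)=-x(\vartheta),\qquad\xi(\vartheta+1)=-\mu\,\xi(\vartheta)\tag{12}$$
and the following properties.

1. There is a finite, nonzero number of impacts per unit phase. They occur one at a time, with $\dot e_i^-\ne0$ and $0<\eta_i<1$.
2. $|e_i|<\rho_i^*$ except at the impacts of agent $i$.
3. At every impact, each agent $j$ has $x_j\ne0$ or $\xi_j\equiv0$.

Fix a $\mu$-orbit. After shifting the phase and rescaling $\xi$, phase $0$ is not an impact. Let $Z_*$ be the state there, let $\ell=\int_0^1\mu^{-\vartheta}d\vartheta$, and let $\mathcal F$ be the time-$\ell$ map of the impact system near $\pm Z_*$.

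The map $\mathcal F$ is odd. It is also differentiable at $Z_*$. Indeed, the field (10) is locally Lipschitz, and it is differentiable along the orbit except at finitely many crossings of $x_j=0$. The impacts are transversal, and property 3 keeps them away from these crossings.

**Lemma 2.** There is a neighborhood $U$ of $Z_*$ such that the following holds for each $K$ and all sufficiently small $s>0$. Consider (3) with $x_0=0$, $f_i=\varphi^\top\theta_i$ and $s\|\theta\|\le K$, on an interval of length $s\ell$ where
$$|\rho_i-\rho_i^*|\le Ks,\qquad|\dot\rho_i|\le K.$$
Put $\xi=s(\theta-\hat\theta)$. If $(x,\xi)$ starts at $Z\in\pm U$, it stays inside the funnels and ends at $\mathcal F(Z)+O(s^{1/3})$, uniformly in $Z$. Near each impact, the corresponding $z_i$ comes within $\sqrt s$ of the corresponding wall.

**Proof.** Divide time by $s$ and denote the new derivative by a prime. Then
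$$x_i'=\varphi(x_i)^\top\xi_i-sc_i\psi(z_i),\qquad
\xi_i'=-s^2\gamma_ir_i\psi(z_i)\varphi(x_i)+sk_i(s\theta_i-\xi_i).$$

*Flight.* While all $|z_j|\le1-\sqrt s$, we have $\psi=O(\ln(1/s))$ and $r_j=O(s^{-1/2})$. The equations then differ from (10) by $O(\sqrt s)$. By Gronwall's inequality and transversality, errors of size $O(s^{1/3})$ in time and state remain of that size until $|z_i|=1-\sqrt s$, where $i$ is the next agent to have an impact. Suppose this happens at the upper wall. The lower wall is treated identically.

*Boundary layer.* Put $p=s\epsilon_i$, so that initially $p=O(s\ln(1/s))$. Introduce the clock $\tau$, starting at zero, with $\tau'=sr_i$. In the layer, $\tau'\ge\sqrt s/C$. With $y=\sum_jM_{ij}\varphi(x_j)^\top\xi_j$,
$$\frac{dp}{d\tau}=\rho_iz_i'=y-m_ic_ip+O(s),\qquad
\frac{d\xi_i}{d\tau}=-\gamma_ip\,\varphi(x_i)+O(\sqrt s).\tag{13}$$
Freezing $x$ and the other $\xi_j$, and dropping the errors, gives
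$$\frac{d^2p}{d\tau^2}+m_ic_i\frac{dp}{d\tau}+m_i\gamma_i\|\varphi(x_i)\|^2p=0.$$
Its solution with $p(0)=0$ and initial slope $y^->0$ first returns to zero at some $\tau_*$, with slope $-\eta_iy^-$. The resulting change of $\xi_i$ is exactly (11).

To justify the freezing, stop the true solution when it leaves the layer, when $\tau=\tau_*+1$, or when the elapsed rescaled time is $s^{1/3}$, whichever comes first. Until then, (13) is linear in $(p,\xi_i)$ with bounded coefficients and forcing, so these variables are bounded. In particular, the wall is not reached. Also $x$ and the other $\xi_j$ change by $O(s^{1/3})$, and the other agents stay away from their walls. Hence $p$, $dp/d\tau$ and $\xi_i$ are within $O(s^{1/3})$ of the frozen solution.

Choose fixed small $a,a'>0$. The interval $[0,\tau_*+a']$ splits into three parts on which, up to the stopping time,
$$dp/d\tau\ge a,\qquad p\ge a,\qquad dp/d\tau\le-a.$$
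On the first and third parts, $z_i$ moves monotonically through an interval of length at most $\sqrt s$, with speed bounded below. On the second, $\tau'\ge C^{-1}se^{a/(C_0s)}$ by (4). The total elapsed time is therefore $O(\sqrt s)$, which is less than $s^{1/3}$ for small $s$.

So the solution leaves the layer at $\tau_*+O(s^{1/3})$, having performed (11) up to $O(s^{1/3})$. Induction over the finitely many impacts completes the proof. ∎

**Proposition 1.** If the impact system has a $\mu$-orbit with $\mu>1$, then the gains are escaping.

**Proof.** For small $s_0$, put
$$s_l=s_0\mu^{-l},\qquad t_l=\ell\sum_{j<l}s_j,\qquad T=\lim_l t_l,\qquad
\rho_i(t)=\rho_i^*\frac{\bar\rho_i(t)}{\bar\rho_i(T)}.$$
We seek a solution for which
$$Z_l=(-1)^l\big(x(t_l),\,s_l(\theta-\hat\theta(t_l))\big)$$
converges to $Z_*$. Define $s_0\theta$ to be the second component of $Z_0$, so that $\hat\theta(0)=0$. Lemma 2 applies on every $[t_l,t_{l+1}]$, with $K$ independent of $l$ and $s_0$.

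Let $F$ be $\mathcal F$ followed by $(x,\xi)\mapsto(-x,-\xi/\mu)$. Then $F(Z_*)=Z_*$. With $D=F'(Z_*)$ and $Y_l=Z_l-Z_*$, the exact dynamics are
$$Y_{l+1}=DY_l+H_l(Y_l,Y_0),\qquad\|H_l\|\le o(\|Y_l\|)+Cs_l^{1/3},\tag{14}$$
with each $H_l$ continuous.

We use the Lyapunov–Perron method. Choose $\varrho\in(\mu^{-1/3},1)$ different from the moduli of the eigenvalues of $D$. Let $P_-$ and $P_+$ be the spectral projections for moduli below and above $\varrho$. The operator
$$(\mathcal KH)_l=\sum_{j<l}D^{l-1-j}P_-H_j-\sum_{j\ge l}D^{l-1-j}P_+H_j$$
is bounded for the norm $\sup_l\varrho^{-l}\|H_l\|$.

Take $\delta$ small, and then $s_0$ small. The map $Y\mapsto\mathcal KH(Y)$ then preserves the set $\{Y:\|Y_l\|\le\delta\varrho^l\ \forall l\}$. This set is convex and compact in the product topology. The map is continuous there because each series converges uniformly. The Schauder–Tychonoff theorem gives a fixed point, which solves (14).

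The corresponding solution lives on $[0,T)$. By Lemma 2, some $z_i$ comes within $\sqrt{s_l}$ of alternating walls on the intervals $[t_l,t_{l+1}]$. Both $\hat\theta(t_l)$ and $u(t_l)$ have size of order $1/s_l$. ∎

### B. Expanding orbits on an unbalanced cycle

Take the cycle of Lemma 1. All other agents rest at $x_j=0$, $\xi_j=0$, with funnels wide enough that they have no impacts. Write
$$y_i=e_i/m_i=x_i-\alpha_ix_{i-1}-\beta_ix_{i+1}.$$
For the bias law, $\xi_i$ is the velocity of agent $i$, and (11) is the over-relaxation step
$$\xi_i^+=-\eta_i\xi_i^-+(1+\eta_i)(\alpha_i\xi_{i-1}+\beta_i\xi_{i+1}).\tag{15}$$
Any piecewise constant velocity satisfying (12) has a unique primitive satisfying (12). We therefore prescribe velocities, and define $\rho_i^*$ as the value of $|e_i|$ at the impacts of agent $i$.

Property 2 persists under small changes of velocities and impact phases, as long as each agent's impact values of $|e_i|$ agree. This is because $e_i$ changes uniformly little and its one-sided slopes at its own impacts keep their signs.

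**Lemma 3.** Let $0<\eta_i<1$ and $h_i=(1-\eta_i)/(1+\eta_i)$. Suppose some $V>0$ satisfies
$$\alpha_iV_{i-1}-\beta_iV_{i+1}>h_iV_i\quad\text{for all }i.\tag{16}$$
Then the bias law has a $\mu$-orbit with $\mu>1$.

**Proof.** Let $\lambda=1-1/n$ for odd $n$, and $\lambda=1-2/n$ for even $n$. Then $\frac12\le\lambda<1$ and $n\lambda$ is an even integer. Consider the equations
$$\mu^{1-\lambda}\alpha_iV_{i-1}=\frac{\mu-\eta_i}{1+\eta_i}V_i+\mu^\lambda\beta_iV_{i+1}.\tag{17}$$
Solving for $V_{i-1}$ writes them as $V=P(\mu)V$, with $P(\mu)$ nonnegative and irreducible. By (16), $\operatorname{spr}P(1)<1$, while $\operatorname{spr}P(\mu)\to\infty$ as $\mu\to\infty$. By continuity and the Perron–Frobenius theorem, (17) has a solution with $\mu>1$ and $V>0$.

Using this solution, set
$$\xi_i=(-\mu)^l\mu^{i\lambda}V_i\quad\text{for }i\lambda+l-1<\vartheta<i\lambda+l,\qquad l\in\mathbb Z.$$
This is consistent modulo $n$ because $n\lambda$ is even. At phase $i\lambda$, the rule (15) is exactly (17), and
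$$\dot y_i^-=\mu^{i\lambda}\frac{1+\mu}{1+\eta_i}V_i>0,\qquad\dot y_i^+=-\eta_i\dot y_i^-.$$

In the following unit of phase, $\dot y_i$ changes at most twice. It decreases at $i\lambda+1-\lambda$, when agent $i-1$ turns upward. At $i\lambda+\lambda$, which is not earlier, agent $i+1$ turns and $\dot y_i$ takes its final value $-\mu\dot y_i^-<0$. Thus $y_i$ decreases strictly from one wall to the other, which is property 2.

Finally, move each agent's impact phase slightly, keeping the velocity values. Neighbors keep their order of impacts, so (15) is unchanged. The zeros of $x_i$ have a fixed phase offset from its impacts. A generic choice therefore gives properties 1 and 3. ∎

The inequalities $\alpha_iV_{i-1}>\beta_iV_{i+1}$ have a positive solution exactly when $\prod\beta_i/\alpha_i<1$ along each orbit of $i\mapsto i+2$. In that case (16) holds for $\eta_i$ close to $1$. By (2), this covers every odd $n$. In the remaining case, one agent will strike each wall twice.

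**Lemma 4.** Let $n$ be even and $\prod_{i\text{ odd}}\beta_i/\alpha_i\ge1$. Then, for some $\eta_i\in(0,1)$, the bias law has a $\mu$-orbit with $\mu>1$.

**Proof.** *Step 1: speeds.* If $\beta_i\le\frac12$ for some odd $i$, rotate the labels so that $i=1$. We seek $h\in(0,1)$ and $V_2,\dots,V_n>0$ such that, with $V_{n+1}=2\beta_1V_2$,
$$2\alpha_1\alpha_2V_n-\beta_2V_3=hV_2,\qquad
\alpha_iV_{i-1}-\beta_iV_{i+1}=hV_i\quad(3\le i\le n).\tag{18}$$
Solving each equation for its first unknown gives $V=P_hV$. The matrix $P_h$ is nonnegative, has odd order $n-1$, and is irreducible for $h>0$. We have
$$(\operatorname{spr}P_0)^{n-1}=\prod_i\frac{\beta_i}{\alpha_i}<1,\qquad
(\operatorname{spr}P_1)^{n-1}\ge\frac1{2\prod_i\alpha_i}>1.$$
The last inequality holds because $\alpha_i\beta_i\le\frac14$, so that
$$\prod_i\alpha_i\le\prod_{i\text{ odd}}\alpha_i\le\prod_{i\text{ odd}}\sqrt{\alpha_i\beta_i}\le\tfrac14.$$
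Hence (18) has a solution of the required kind.

Normalize $V_2=1$, and put $\kappa=\alpha_2\beta_1$ and $\nu=\alpha_1V_n/\beta_1$. We claim that
$$0<\nu<1,\qquad h\le2\kappa\nu,\qquad\kappa(1+\nu^2)<1.\tag{19}$$
The odd-indexed equations give $V_n<\prod_{i\text{ odd},\,i\ge3}\alpha_i/\beta_i$, so $\nu<1$. The first equation gives $2\kappa\nu-h=\beta_2V_3\ge0$. If $\beta_1\le\frac12$, the third claim is immediate. Otherwise $\alpha_i<\beta_i$ for all odd $i$, so $V_n<1$ and
$$\kappa(1+\nu^2)<\kappa(1+\nu)<\alpha_2(\beta_1+\alpha_1)\le1.$$

*Step 2: a motion with $\mu=1$ and $\eta_1=1$.* Choose phases
$$0<t'<t_n<t_{n-1}<\dots<t_3<t''<1.$$
Prescribe the velocities on $(0,1)$ as follows, and extend them by (12).

- Agent 1 has velocities $-2\beta_1\nu$, $-2\beta_1$, $2\beta_1\nu$ on $(0,t')$, $(t',t'')$, $(t'',1)$, respectively.
- Agent 2 has velocity $-1$.
- Agent $i\ge3$ has velocity $(-1)^{i+1}V_i$ before $t_i$, and the opposite velocity afterward.

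For $i\ge3$, (18) shows that $\dot y_i$ changes sign at $t_i$, with its modulus falling from $(1+h)V_i$ to $(1-h)V_i$. So (15) holds with $\eta_i=(1-h)/(1+h)$. After this impact, agent $i-1$ turns first, which increases $|\dot y_i|$. The subsequent jumps of $\xi_{i+1}$ move $\dot y_i$ monotonically to its value at the next impact. Thus $y_i$ is strictly monotone between impacts.

For agent 1, the values of $\dot y_1/\beta_1$ on $(0,t')$, $(t',t_n)$, $(t_n,t'')$, $(t'',1)$ are
$$1-\nu,\qquad-(1-\nu),\qquad-(1+\nu),\qquad1+\nu.$$
So (15) holds at $t'$ and $t''$ with $\eta_1=1$. Moreover,
$$y_1(t')+y_1(t'')=\beta_1\big[(1-\nu)t'-(1+\nu)(1-t'')\big].\tag{20}$$
We make this vanish by requiring $(1-\nu)t'=(1+\nu)(1-t'')=:d$. Put $\Delta=t''-t'$. Each positive value of $d/\Delta$ determines $t'$ and $t''$.

For agent 2, the values of $\dot y_2$ on $(0,t')$, $(t',t_3)$, $(t'',1)$ are
$$-(1-h),\qquad S:=2\kappa(1-\nu)-(1-h),\qquad-(1+h).$$
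So (15) holds at integer phases with $\eta_2=(1-h)/(1+h)$.

*Step 3: containment of agents 1 and 2.* In the limit $t_n\downarrow t'$ and $t_3\uparrow t''$, property 2 for these agents reduces to
$$d<(1+\nu)\Delta,\qquad S\Delta<(1+h)(1-t''),\qquad S\Delta<(1-h)t'.$$
At $d=(1+\nu)\Delta$, the last two conditions become
$$\kappa(1-\nu)<1,\qquad\kappa(1-\nu)^2<1-h.$$
Both follow from (19). Hence property 2 holds when $d/\Delta$ is slightly below $1+\nu$, and $t_n,t_3$ are close enough to $t',t''$.

A generic such choice also gives property 3. For $i\ge2$, the zeros of $x_i$ lie at distance $\frac12$ from its impacts. The function $x_1$ has finitely many zeros in $[0,1]$ and does not depend on $t_3,\dots,t_n$. It satisfies $x_1(0)>0>x_1(t'')$, and $x_1(t')=\beta_1(\Delta-\nu(1-\Delta))$ vanishes for only one value of $d/\Delta$.

*Step 4: expansion.* Take $\mu$ slightly above $1$ and $\eta_1$ slightly below $1$. Each agent $i\ge2$ keeps its impact phases and initial velocity, and multiplies its velocity by $-\mu$ at each impact. Agent 1 follows (15) at $t'$ and $t''$. For the unknowns $\xi_1(0)$, $x_1(0)$ and $t'$, impose
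$$\xi_1(1)=-\mu\xi_1(0),\qquad x_1(1)=-x_1(0),\qquad y_1(t')+y_1(t'')=0.\tag{21}$$

The Jacobian of (21) is nonsingular. The first equation involves only $\xi_1(0)$, with coefficient $\eta_1^2+\mu$. The second then determines $x_1(0)$. After these eliminations, the third has derivative $\beta_1(1-\nu)\ne0$ in $t'$ at the base point, by (20).

The implicit function theorem therefore solves (21). For $i\ge2$, define $\eta_i=-\dot y_i^+/\dot y_i^-$, which remains in $(0,1)$. Properties 1–3 hold by continuity. ∎

**Lemma 5.** For all small $\delta>0$, each orbit constructed in Lemma 3 or 4 yields a $\mu$-orbit of the full law. It has amplitude $O(\delta)$, the same $\mu$ and $c_i$, and nearby $\gamma_i$.

**Proof.** Dividing $x$, $\xi$ and the widths by $\delta$ replaces the regressor by $\varphi(\delta x)$, which tends to $(1,0)^\top$.

Let agent $i$ have one impact per unit phase in the given orbit $(x,\xi)$, at positions $\pm X_i$. Define
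$$\Phi(x)=\int_0^x\frac{du}{1+\delta^2X_i|u|},\qquad
x_i^\delta=\Phi^{-1}\Big(\frac{\Phi(X_i)}{X_i}x_i\Big),\qquad
\xi_i^\delta=\frac{\Phi(X_i)}{X_i}\,\xi_i\,\varphi(\delta X_i).$$
These satisfy (10) and (12), their jumps are parallel to the regressor, and they converge to the given motion as $\delta\to0$.

For agent 1 of Lemma 4, keep $\gamma_1$, apply (11) at $t'$ and $t''$, and impose (21) with $\xi_1(0)\in\mathbb R^2$. As $\delta\to0$, these continuous equations converge locally uniformly to the previous ones together with $(1+\mu)\xi_1^{(2)}(0)=0$. The limit system has a nondegenerate zero. By Brouwer degree, there are zeros converging to it.

For each single-impact agent, choose $\gamma_i$ so that $\eta_i=-\dot e_i^+/\dot e_i^-$. Properties 1–3 persist for small $\delta$. ∎

### C. The classification

**Theorem 3.** If the digraph is not cycle-balanced, then for either law and any $c_i>0$ there are $\gamma_i>0$ such that the gains are escaping. Consequently, the bias law is GUB for all gains and all data satisfying Assumption 1 if and only if the digraph is cycle-balanced.

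**Proof.** Take the cycle of Lemma 1. Either Lemma 3 applies with $\eta_i$ close to $1$, or Lemma 4 applies after a shift of labels. Choose $\gamma_i$ to realize the required $\eta_i$. For the full law, apply Lemma 5 as well. Proposition 1 gives escape, and Theorem 1 gives the converse for the bias law. ∎

**Corollary 1.** Consider the bias law on a directed ring with $N\ge3$ and common damping ratio $\zeta<1$. Put
$$h(\zeta)=\tanh\frac{\pi\zeta}{2\sqrt{1-\zeta^2}}.$$
The loop is GUB if $\operatorname{spr}J<1/g(\zeta)$, and the gains are escaping if $\operatorname{spr}J>h(\zeta)$. Moreover, $g(\zeta)h(\zeta)=1+O(\zeta^2)$ as $\zeta\to0$.

**Proof.** The first claim is Theorem 2. For the second, note that $h=(1-\eta)/(1+\eta)$, so the Perron vector of $J$ satisfies (16). Apply Lemma 3 and Proposition 1.

With $\omega=\sqrt{1-\zeta^2}$, the step response of (8) is
$$1-\omega^{-1}e^{-\zeta\tau}\sin(\arccos\zeta-\omega\tau).$$
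Its successive extrema deviate from $1$ by $\sigma,\sigma\eta,\sigma\eta^2,\dots$ with alternating signs, where $\sigma=\eta\exp(2\zeta\arcsin\zeta/\omega)$. Its total variation is therefore
$$g=1+\frac{2\sigma}{1-\eta}.\tag{22}$$
Thus $gh=1+2(\sigma-\eta)/(1+\eta)=1+O(\zeta^2)$. ∎

**Remark 2.** The escaping solutions use particular funnel widths, a particular initial state, and constant parameters of size $1/T$. We do not claim that escape occurs from an open set of initial states.

## VI. Examples

**Example 1.** Take a directed ring of three agents with unit weights and $b_i=1$, so that $m_i=2$ and $\operatorname{spr}J=\frac12$. Use the bias law with common gains $c,\gamma$. By Corollary 1, the gains are escaping whenever
$$\gamma>\frac{c^2}{2}\Big(1+\frac{\pi^2}{\ln^23}\Big)\approx4.59\,c^2.$$
For instance, $\eta=0.705$ corresponds to $\gamma\approx40.9\,c^2$, and (17) then holds with $V=\mathbf 1$ and $\mu=1.728$. The speeds grow by this factor with each crossing of the funnel. In contrast, $\gamma=3.125\,c^2$ gives $\zeta=0.4$ and $g\approx1.974<2$, so the loop is GUB.

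**Example 2.** On the same ring, the matrices in Lemma 1 of [4] satisfy $P=I$ and $\underline\lambda(Q)=2$. The conditions of Theorem 1 of [4] become $k=c$ and $4c>x_M+1$, where $x_M$ bounds the state. They hold with $c=k=1$ and narrow funnels, for any adaptation gains. Lemma 5 and Proposition 1 nevertheless give finite escape. The global Lyapunov bound asserted in that proof is therefore false.

The argument in [4] treats $R=\operatorname{diag}\{r_i\}$ as bounded, and takes $PRM+M^\top RP$ to be positive definite for every positive diagonal $R$. Here $R=\operatorname{diag}\{20,1,1\}$ gives the negative principal minor $80\cdot4-20^2$.

**Example 3.** Use the bias law with $\zeta=0.1$ on a directed ring of any length $N\ge3$. By (22), the loop is GUB if $\operatorname{spr}J\le0.153$, and the gains are escaping if $\operatorname{spr}J\ge0.157$.

## VII. Conclusion

For scalar first-order agents with logarithmic barriers, a slope-weighted bias estimator preserves prescribed performance for all gains exactly on cycle-balanced digraphs. On all other digraphs, both this estimator and the full law of [4] can produce finite escape, and no amount of constant leakage rules it out. Theorem 2 gives a safe gain range for the bias law. Two questions remain open: the exact threshold on rings at moderate damping, and whether cycle balance is also sufficient for the full law.
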